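# Proximal and regular strong stationarity over homogeneous cones: explicit multipliers and the sharp order 5/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong stationarity for mathematical programs with cone complementarity constraints (CMPCC) can be defined with proximal or with regular normals to the complementarity set. Madariaga and Ramírez asked whether the two definitions always agree. We show that they do not, and we measure the gap on homogeneous cones. For every homogeneous cone, we compute the regular normal cone explicitly and prove that each regular normal satisfies the proximal inequality with exponent $5/4$ in place of $2$. This exponent does not depend on the rank, and it is optimal for a cone of dimension seven. No nonsymmetric homogeneous cone admits an exponent above $3/2$. Hence, among homogeneous cones, the two stationarity conditions are always equivalent exactly for the symmetric ones. No exponent above $1$ is valid for all spectrahedral cones.

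**Keywords.** Conic programming, complementarity constraints, strong stationarity, proximal normal, homogeneous cone

## §1. Introduction

Let $\mathcal X$ and $\mathcal Y$ be Euclidean spaces, and let $K\subset\mathcal Y$ be a proper cone with dual cone $K^*$. We consider the program

$$\min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad (G(x),H(x))\in\mathcal M_K=\{(s,s^*)\in K\times K^*\mid\langle s,s^*\rangle=0\},\tag{CMPCC}$$

where $f$, $G$, and $H$ are continuously differentiable. Following Madariaga and Ramírez [8], a feasible point $\bar x$ is *regular S-stationary* if

$$\nabla f(\bar x)+DG(\bar x)^*\mu+DH(\bar x)^*\mu^*=0$$

for some regular normal $(\mu,\mu^*)$ to $\mathcal M_K$ at $(G(\bar x),H(\bar x))$. It is *proximal S-stationary* if $(\mu,\mu^*)$ can be chosen to be a proximal normal. The second condition implies the first [8, Theorem 5.3(i)]. In [8, Section 6(ii)], the authors ask whether the converse always holds and, if not, what it requires.

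The closest earlier results are the following.

(i) The two normal cones coincide for the nonnegative orthant; see [15, 16].

(ii) Ding, Sun, and Ye [4] computed both cones for the positive semidefinite cone, and Ye and Zhou [16] did so for the second-order cone. In both cases the cones coincide, because the projection onto $K$ has a first-order expansion with quadratic remainder.

(iii) Sun and Sun [11] proved that the projection onto any symmetric cone is strongly semismooth. Chen, Ma, and Sun [2] showed that no positive order of semismoothness holds for all slices of semidefinite cones. Such a failure does not by itself separate the two normal cones, since the regular normals may not detect the large remainder.

(iv) Homogeneous cones include the symmetric cones and a useful family of sparse matrix cones [12]. Their complementarity problems were studied in [7], and their faces in [3, 5]. We know of no published formula for the normal cones of their complementarity sets.

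To measure the gap, we replace the square in the definition of a proximal normal by a power $p$. We write $\omega(K)$ for the supremum of the $p\leqslant2$ that work for all regular normals to $\mathcal M_K$. This paper makes three contributions.

(i) For every homogeneous cone, we describe the regular normal cone of $\mathcal M_K$ through the dimensions of the blocks in a matrix realization of $K$ (Theorem 4.1).

(ii) We prove that $\omega(K)=2$ for symmetric cones and that $5/4\leqslant\omega(K)\leqslant3/2$ for all other homogeneous cones. Both bounds are attained, and we determine $\omega(K)$ for every homogeneous cone of rank three (Theorem 5.1). The bound $5/4$ uses no regularity of the projection.

(iii) We answer the question of [8] in the negative and characterize the homogeneous cones for which the equivalence holds (Corollary 5.3).

Section 2 collects the background. Section 3 studies the off-diagonal blocks of complementary pairs, and Section 4 derives the regular normal cone. Section 5 compares the two stationarity conditions. Section 6 lists what remains open.

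## §2. Preliminaries

### 2.1. Normals of order $p$

Let $S$ be a closed set and let $z\in S$. A vector $v$ is a *regular normal*, written $v\in\widehat N_S(z)$, if $\langle v,z'-z\rangle\leqslant o(\|z'-z\|)$ for $z'\in S$. We say that $v$ has *order* $p\geqslant1$ if

$$(\exists\xi>0)(\forall z'\in S)\quad\langle v,z'-z\rangle\leqslant\xi\|z'-z\|^p.$$

It suffices to check this near $z$. This is the geometric form of the Hölder subgradients of [1], and the normals of order $2$ are the proximal normals. Set

$$\omega(K)=\sup\{p\in[1,2]\mid\text{every regular normal at every point of }\mathcal M_K\text{ has order }p\}.$$

For an invertible linear map $\Lambda$, the map $(s,s^*)\mapsto(\Lambda s,(\Lambda^*)^{-1}s^*)$ sends $\mathcal M_K$ onto $\mathcal M_{\Lambda K}$. Hence orders do not depend on coordinates or on the scalar product. Also, $\omega(K^*)=\omega(K)$.

A pair $(s,s^*)\in\mathcal M_K$ is *strictly complementary* if $s^*\in\operatorname{ri}(K^*\cap\{s\}^\perp)$.

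### 2.2. Homogeneous cones

A proper cone is *homogeneous* if its linear automorphisms act transitively on its interior. It is *symmetric* if it is also self-dual for some scalar product.

Consider subspaces $V_{kl}\subset\mathbb R^{\nu_k\times\nu_l}$, $1\leqslant k\leqslant l\leqslant r$, with $V_{kk}=\mathbb R\,\mathrm{Id}$, such that:

- (V1) $AC\in V_{km}$ for $A\in V_{kl}$, $C\in V_{lm}$, and $k<l<m$.
- (V2) $A^\top B\in V_{lm}$ for $A\in V_{kl}$, $B\in V_{km}$, and $k<l<m$.
- (V3) $A^\top A\in\mathbb R\,\mathrm{Id}$ for $A\in V_{kl}$.

Let $V$ be the space of symmetric block matrices $X$ with $X_{kl}\in V_{kl}$ for $k\leqslant l$. We call $K=\{X\in V\mid X\succeq0\}$ a *realization of rank $r$*. Set $n_{kl}=\dim V_{kl}$, and identify diagonal blocks with scalars.

On $V_{kl}$, let $(A|B)=\operatorname{tr}(A^\top B)/\nu_l$, with norm $|\cdot|$. Blocks below the diagonal are measured through their transposes. By (V3), $A^\top A=|A|^2\mathrm{Id}$. Thus $|A|$ is the operator norm, and $|AC|=|A||C|$ in (V1). We equip $V$ with

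$$\langle X,Y\rangle=\sum_kX_{kk}Y_{kk}+2\sum_{k<l}(X_{kl}|Y_{kl}).$$

For an off-diagonal block $A$, let $[A]\in V$ have $A$ and $A^\top$ as its only nonzero blocks. For index sets $P$ and $Q$, let $X_{PQ}\in V$ keep the blocks of $X$ in $(P\times Q)\cup(Q\times P)$, and let $V_{PQ}$ be the corresponding subspace. Let $E_P=\mathrm{Id}_{PP}$ and $E_k=E_{\{k\}}$.

Let $\mathbb T$ be the space of upper block triangular matrices with $T_{kl}\in V_{kl}$, and let $\mathbb T_{++}$ consist of those with positive diagonal. Set $\rho_TX=T^\top XT$. A *row of index $k$* is the $k$th block row of an element of $\mathbb T$, and $W_m$ is the space of $m$th block columns.

By (V1)–(V3), $\rho_TV\subset V$. Hence each $U\in W_m$ defines an element $Y_U\in V$ by $U^\top XU=\langle X,Y_U\rangle\mathrm{Id}$. Explicitly,

$$((Y_U)_{kl}|A)=(U_k|AU_l)\qquad(k\leqslant l\leqslant m,\ A\in V_{kl}),\tag{2.1}$$

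and the other blocks vanish. Clearly $Y_U\in K^*$.

**Proposition 2.1.** *Every homogeneous cone is linearly isomorphic to a realization. For a realization $K$, the set $\mathbb T_{++}$ is a group that acts on $K$ by the automorphisms $\rho_T$. Every element of $K$ has the form $\rho_TE_I$, and every element of $K^*$ has the form $\rho_T^*E_J$, for some $T\in\mathbb T_{++}$ and some index set $I$ or $J$.*

*Proof.* The first assertion is due to Ishi [6]; see [3, Theorem 2.1]. For the others, see [3, Sections 2 and 3], and compare [5, Section 3]. The trace scalar product used in [3] only rescales the columns of $T$ in the last assertion. □

Thus every element of $K$ is a sum of matrices $t^\top t$ with $t$ a row, and every element of $K^*$ is a sum of matrices $Y_U$. By the Cauchy–Schwarz inequality,

$$|X_{kl}|^2\leqslant X_{kk}X_{ll}\qquad(X\in K\cup K^*).\tag{2.2}$$

For $\delta\in\mathbb R^r$, the *scaling* $X\mapsto(\delta_k\delta_lX_{kl})_{k,l}$ is self-adjoint and maps $K$ into $K$. It therefore maps $K^*$ into $K^*$. In particular, this holds for $X\mapsto X_{PP}$. So $K\cap V_{PP}$ is a realization whose dual cone is $K^*\cap V_{PP}$.

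The next lemma is a matrix form of Vinberg's description of the dual cone [13].

**Lemma 2.2.** *There is a linear isometry that maps $K^*$ onto a realization of rank $r$, sends $E_k$ to $E_{r+1-k}$, and sends the blocks $(k,l)$ to the blocks $(r+1-l,r+1-k)$.*

*Proof.* Equip $W_m$ with $(U|U')=\operatorname{tr}(U^\top U')/\nu_m$. For $A\in V_{lm}$, let $R_A\colon W_l\to W_m\colon U\mapsto UA$. We have $Y\in K^*$ if and only if the quadratic form $T\mapsto\langle T^\top T,Y\rangle$ is nonnegative on $\mathbb T=W_r\oplus\dots\oplus W_1$. The matrix of this form has diagonal blocks $Y_{ll}\mathrm{Id}$ and upper blocks $R_{Y_{lm}}$.

For $A,B,C$ as in (V1) and (V2), we have $R_CR_A=R_{AC}$ and $R_A^\top R_A=|A|^2\mathrm{Id}$. Define $M\in V_{kl}$ by $(M|A')=(B|A'C)$ for all $A'\in V_{kl}$. For $U\in W_k$ and $U'\in W_l$, we have $U^\top U'\in V_{kl}$ and

$$(UB|U'C)=(B|U^\top U'C)=(M|U^\top U')=(UM|U').$$

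Hence $R_C^\top R_B=R_M$, and the new blocks satisfy (V1)–(V3). □

**Lemma 2.3.** *Every pair in $\mathcal M_K$ is mapped by some $(\rho_T,(\rho_T^*)^{-1})$, $T\in\mathbb T_{++}$, to a pair $(E_I,E_J)$ with $I\cap J=\varnothing$. If the pair is strictly complementary, then $I\cup J=\{1,\dots,r\}$.*

*Proof.* By Proposition 2.1, we may assume that $s=E_I$. Let $P$ be the complement of $I$. By (2.2), $s^*\in K^*\cap V_{PP}$. Apply Proposition 2.1 in $V_{PP}$, and extend the resulting matrix by the identity, so that $E_I$ stays fixed.

If $l\notin I\cup J$, then $E_l\in K^*\cap\{E_I\}^\perp$, but $E_J-\varepsilon E_l\notin K^*$ for all $\varepsilon>0$. So the pair is not strictly complementary. □

### 2.3. Forks and joins

Write $k\prec l$ if $k<l$ and $n_{kl}>0$. This relation is transitive. For $k<l<m$, the relation $k\prec l$ implies $n_{lm}\leqslant n_{km}$, and $l\prec m$ implies $n_{kl}\leqslant n_{km}$.

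**Definition 2.4.** A triple $k<l<m$ is a *fork* at $k$ if $n_{kl}>0$ and $n_{km}>n_{lm}$. It is a *join* at $m$ if $n_{lm}>0$ and $n_{km}>n_{kl}$.

Counting dimensions gives the following facts.

- In a fork, every nonzero $A\in V_{kl}$ admits a nonzero $B\in V_{km}$ with $B\perp AV_{lm}$, that is, $A^\top B=0$. If the triple is not a fork, then $V_{km}=AV_{lm}$ for every nonzero $A\in V_{kl}$.
- In a join, every nonzero $C\in V_{lm}$ admits a nonzero $B\in V_{km}$ with $B\perp V_{kl}C$. If the triple is not a join, then $V_{km}=V_{kl}C$ for every nonzero $C\in V_{lm}$.

Lemma 2.2 exchanges forks with joins, and the roles of $I$ and $J$. We refer to this as *duality*. The following criterion goes back to Vinberg [14]. We include a short proof.

**Lemma 2.5.** *A realization without forks and joins is symmetric.*

*Proof.* Let $t$ be a row with last nonzero block $t_m$. Set $u=t_m/|t_m|$ and $U=t^\top u\in W_m$. If $t_l\ne0$, the absence of forks gives $u=t_lw$ with $w\in V_{lm}$ and $|w|=1/|t_l|$. For $h\leqslant l$ and $A\in V_{hl}$, we obtain

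$$(U_h|AU_l)=|t_l|^2(t_h^\top t_lw|Aw)=(t_h^\top t_l|A).$$

The outer terms both vanish if $t_l=0$. By (2.1), $t^\top t=Y_U$. Hence $K\subset K^*$, and duality gives $K^*\subset K$. □

## §3. Mixed blocks of complementary pairs

Fix a realization $K$ and disjoint index sets $I$ and $J$. Let $L$ be the set of remaining indices.

**Definition 3.1.** A pair $(i,j)\in I\times J$ is *blocked* if $\{i,j,k\}$ is a fork at $j$ for some $k\in I$, or a join at $i$ for some $k\in J$. Set

$$\mathcal B=\{b\in V_{IJ}\mid b_{ij}=0\text{ for every blocked pair }(i,j)\}.$$

A pair $(X,Y)\in K\times K^*$ is *normalized* if both matrices are supported on $I\cup J$, $X_{II}=E_I$, and $Y_{JJ}=E_J$. Let $\Sigma$ be the set of normalized pairs in $\mathcal M_K$. For example, for every block $B$ of $V$ in a position $(i,j)\in I\times J$, a Schur complement and (2.2) give

$$\big(E_I+[B]+|B|^2E_j,\ E_J-[B]+|B|^2E_i\big)\in\Sigma.\tag{3.1}$$

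We will show that the relation $X_{ij}+Y_{ij}=0$ holds on all of $\Sigma$ for unblocked pairs, and that no component of it survives for blocked pairs. We begin with two lemmas.

**Lemma 3.2.** *Let $j\prec i$, and suppose that no join at $i$ contains $j$. There is a constant $c$ with the following property. Let $t$ be a row of index $j$ with $|t_i|=1$, and let $a\in V_{ji}$ satisfy $(a|t_i)=0$. Then there is a skew-symmetric matrix $\Omega$ such that*

$$\Omega t_i=a,\qquad\|\Omega\|\leqslant c|a|,\qquad\Omega t_l\in V_{jl}\quad(l>j).$$

*Proof.* For $p=j+1,\dots,i$, set $P_p=\mathrm{Id}-\sum_{j<h<p}q_hq_h^\top$, and let $q_p\in V_{jp}$ be the normalization of $P_pt_p$, or zero if $P_pt_p=0$. Then $q_h^\top q_p=0$ for $h\ne p$. Moreover, $t_i=\sum_pq_pw_p$, where $w_p\in V_{pi}$, $\sum_p|w_p|^2=1$, and $w_p=0$ if $q_p=0$.

Let $H_p=\{d\in V_{jp}\mid P_pd=d,\ (d|q_p)=0\}$. For $d\in H_p$, set

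$$\Omega_p(d)=dq_p^\top-q_pd^\top+q_p(d^\top q_p)q_p^\top.$$

This matrix is skew-symmetric, because $d^\top q_p$ is. It annihilates $q_h$ for $h<p$, and it maps $q_p$ to $d$ if $q_p\ne0$. By (V1) and (V2), it preserves $V_{jl}$ for $l>p$. Hence $\Omega_p(d)t_l\in V_{jl}$ for all $l>j$.

*Claim.* Let $u=\sum_{p\leqslant h}q_pv_p$ with $v_p\in V_{pi}$ and $q_hv_h\ne0$. If $z\in V_{ji}$ is orthogonal to $\Omega_h(d)u$ for all $d\in H_h$, then $P_hz\in\mathbb Rq_hv_h$.

Indeed, the assumption on joins gives $P_hz=gv_h$ for some $g\in V_{jh}$. For $p<h$, we have $(q_p^\top g)v_h=0$, and so $q_p^\top g=0$. Thus $d=g-(g|q_h)q_h\in H_h$. Since $\Omega_h(d)u=dv_h$, we get $0=(z|dv_h)=(gv_h|dv_h)=|d|^2|v_h|^2$. This proves the claim.

Now let $e\in V_{ji}$ be orthogonal to all the vectors $\Omega_p(d)t_i$, and let $h$ be the last index with $w_h\ne0$. By the claim, we can subtract a multiple of $t_i$ from $e$ so that $P_he=0$. This preserves the orthogonality, and now $e=\sum_{p<h}q_pv_p$.

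Suppose that $e\ne0$, and let $h'<h$ index its last nonzero term. By skew-symmetry, the claim applies with $u=e$ and $z=t_i$. It gives $P_{h'}t_i\in\mathbb Rq_{h'}v_{h'}$. Multiplying by $q_h^\top$ yields $w_h=0$, a contradiction. Hence the linear map

$$(\sigma,(d_p)_p)\mapsto\sigma t_i+\sum_p\Omega_p\big(P_pd_p-(d_p|q_p)q_p\big)t_i$$

from $\mathbb R\times\prod_pV_{jp}$ to $V_{ji}$ is onto.

This map depends continuously on $(q_p,w_p)_p$, and the conditions on these data define a compact set. Its pseudoinverse is therefore uniformly bounded. Finally, any preimage of $a$ has $\sigma=0$, because $(a|t_i)=0$. □

**Lemma 3.3.** *Let $(i,j)\in I\times J$ be unblocked, and suppose that no join at $i$ contains $j$. There is a constant $c$ such that every $(X,Y)\in\mathcal M_K$ satisfies*

$$|Y_{jj}X_{ij}+X_{ii}Y_{ij}|\leqslant c\sum_{l\in I\setminus\{i\}}|X_{il}||Y_{jl}|+c\sum_{l\notin I\cup\{j\}}\sqrt{X_{ii}X_{ll}}\,|Y_{jl}|.\tag{3.2}$$

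*Proof.* Fix a unit block $b$ of $V$ in position $(j,i)$; if there is none, there is nothing to prove. We construct $D\in V$, supported on row and column $j$, such that $\langle D,Y\rangle=0$ and

$$\begin{gathered}D_{jj}=2(b|X_{ji}),\qquad D_{ji}=X_{ii}b,\\|D_{jl}|\leqslant c\sqrt{X_{ii}X_{ll}}\quad(l\ne j),\qquad|D_{jl}|\leqslant c|X_{il}|\quad(l\in I\setminus\{i\}).\end{gathered}\tag{3.3}$$

Expanding $\langle D,Y\rangle=0$ for $b$ in an orthonormal basis then gives (3.2).

Suppose that $i<j$. Let $T_\sigma$ be the identity matrix with $\sigma b^\top$ added in position $(i,j)$, and let $D$ be the derivative of $\rho_{T_\sigma}X$ at $\sigma=0$. Then $D_{jl}=bX_{il}$ for $l\ne j$, and (3.3) holds. Since $\langle\rho_{T_\sigma}X,Y\rangle$ is minimal at $\sigma=0$, we have $\langle D,Y\rangle=0$.

Now suppose that $j<i$, and write $X=\sum t^\top t$ as a sum over rows. For each row $t$, we choose a matrix $\Gamma$ with $\|\Gamma\|\leqslant c|t_i|$. Let $\gamma$ be the block row whose only nonzero block is $\Gamma$, in position $j$. We require $D^t=\gamma^\top t+t^\top\gamma$ to lie in $V$ and to satisfy

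$$D^t_{jj}=2(b|t_j^\top t_i),\qquad D^t_{ji}=|t_i|^2b,\qquad b^\top D^t_{jl}=t_i^\top t_l\quad(l\in I\setminus\{i\}).\tag{3.4}$$

If $t_i=0$, take $\Gamma=0$. Otherwise, let $k\leqslant i$ be the index of $t$.

*Case $k<j$.* The triple $k<j<i$ is not a join, so $t_i=\Gamma b$ for some $\Gamma\in V_{kj}$. Then $|\Gamma|=|t_i|$, and $D^t\in V$ by (V2) and (V3). We have $D^t_{jl}=\Gamma^\top t_l$ for $l\ne j$, and $(\Gamma|t_j)=(t_i|t_jb)=(b|t_j^\top t_i)$. This gives (3.4).

*Case $k=j$.* Lemma 3.2, applied to $t/|t_i|$, gives a skew-symmetric $\Omega$ with $\|\Omega\|\leqslant c|t_i|$, $\Omega t_l\in V_{jl}$ for $l>j$, and $\Omega t_i=|t_i|^2b-(b|t_i)t_i$. Take $\Gamma^\top=(b|t_i)\mathrm{Id}+\Omega$. Then $D^t\in V$, and the first two identities in (3.4) hold.

For the third, let $l\in I\setminus\{i\}$ with $t_l\ne0$. The triple $\{j,i,l\}$ is not a fork.

- If $l>i$, then $t_l=t_iw$ with $w\in V_{il}$, and both sides equal $|t_i|^2w$.
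- If $l<i$, then $t_i=t_lw$ with $w\in V_{li}$. The block $g=\Gamma^\top t_l\in V_{jl}$ satisfies $gw=|t_i|^2b$. Hence $|g|=|t_i||t_l|$ and $b^\top g=|t_l|^2w^\top=t_i^\top t_l$.

*Case $k>j$.* Here $n_{jk}=n_{ji}>0$, because $k=i$ or $j<k<i$ is not a join. Replace $t$ by $At$ for a unit $A\in V_{jk}$. This leaves $t^\top t$ unchanged and reduces to the case $k=j$.

Set $D=\sum D^t$. Since $(t+\sigma\gamma)^\top(t+\sigma\gamma)\succeq0$, we have $X+\sigma D+\sigma^2(\sum\|\Gamma\|^2)E_j\in K$ for all real $\sigma$. Hence $\langle D,Y\rangle=0$.

The first three properties in (3.3) follow from (3.4) and the Cauchy–Schwarz inequality. For $l\in I\setminus\{i\}$, we have $b^\top D_{jl}=X_{il}$. Multiplication by $b^\top$ is injective on the $(j,l)$ blocks of $V$: for $l<j$ because norms multiply, and for $l>j$ because $\{j,i,l\}$ is not a fork. This gives the last property. □

**Proposition 3.4.** *Let $b\in V_{IJ}$. Then $\langle b,X_{IJ}+Y_{IJ}\rangle=0$ for all $(X,Y)\in\Sigma$ if and only if $b\in\mathcal B$.*

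*Proof.* *Necessity.* Scalings with $\delta\in\{-1,1\}^r$ preserve $\Sigma$. Averaging them with weights $\delta_i\delta_j$ shows that $(b_{ji}|X_{ji}+Y_{ji})=0$ on $\Sigma$ for each pair $(i,j)$ separately.

Let $(i,j)$ be blocked. By duality, we may assume that $\{j,i,k\}$ is a fork at $j$ with $k\in I$. For unit blocks $A\in V_{jk}$ and $B\in V_{ji}$ with $A^\top B=0$, we have $AA^\top+BB^\top\preceq\mathrm{Id}$. Therefore

$$(E_I+[A]+[B]+E_j,\ E_J-[A]+E_k)\in\Sigma,$$

and $(b_{ji}|B)=0$. If $k>i$, every unit $B$ occurs in this way, so $b_{ji}=0$.

If $k<i$, fix such $A$ and $B$. The preceding argument shows that $b_{ji}\in AV_{ki}$. For a unit $C\in V_{ki}$, set

$$X=E_I+4[A]+[3AC+5B]+40E_j,\qquad(U_j,U_k,U_i)=\tfrac1{\sqrt2}(AC+B,\,-4C,\,-8\,\mathrm{Id}),$$

and let the other blocks of $U\in W_i$ be zero. The matrix $F=(4A,\ 3AC+5B)$ satisfies

$$F^\top F=\begin{pmatrix}16\,\mathrm{Id}&12C\\12C^\top&34\,\mathrm{Id}\end{pmatrix}\preceq40\,\mathrm{Id},$$

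so $X\in K$. Direct multiplication gives $XU=0$. With $Y=Y_U+E_{J\setminus\{j\}}$, we get $(X,Y)\in\Sigma$ and $X_{ji}+Y_{ji}=B-AC$. Hence $b_{ji}\perp AV_{ki}$, and so $b_{ji}=0$.

*Sufficiency.* Let $(i,j)$ be unblocked, and let $(X,Y)\in\Sigma$. We prove that $X_{ij}+Y_{ij}=0$. We may assume that $L=\varnothing$, and we argue by induction on $r$, for all realizations at once.

If no join at $i$ contains $j$, then (3.2) gives the conclusion. This covers $r=2$. We may therefore assume that $j\prec i$ and that some join at $i$ contains $j$.

*Step 1: deleting an index.* Suppose that $l\in I\setminus\{i\}$ and that no $k\in J\setminus\{j\}$ satisfies $k\prec l$. Let $T$ be the identity matrix with $-X_{lk}$ added in position $(l,k)$ for each $k\in J$ with $k>l$. Replace $X$ by $\rho_TX$, and each summand $Y_U$ of $Y$ by $Y_{T^{-1}U}$. Only the block $U_l$ of $U$ changes, and $X_{il}=0$. So the new pair lies in $\Sigma$ and has the same $(i,j)$ blocks.

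The only off-diagonal block of $X$ left in column $l$ is $A=X_{jl}$, and $A=0$ unless $j\prec l$. Set

$$X^1=E_l+[A]+|A|^2E_j\in K,\qquad X'=X-X^1.$$

Suppose that $X'\in K$. Then $\langle X',Y\rangle=0$, and row $l$ of $X'$ vanishes. Deleting the index $l$ from $(X',Y)$, we conclude by induction.

If $A=0$, then $X'\in K$ holds automatically. So we are done if some index of $I$ has no $\prec$-predecessor in $J$. By duality, we are also done if some index of $J$ has no $\prec$-successor in $I$. We may thus assume that every $\prec$-maximal index lies in $I$.

*Step 2: choosing the index.* Let $\{j,l,i\}$ be a join at $i$. Then $l\prec i$, and $l\in I$ because $(i,j)$ is unblocked. Suppose that $k\in J\setminus\{j\}$ satisfies $k\prec l$. Then $k\prec i$, and $\{j,k,i\}$ is not a join.

If $j<k$, then $n_{ji}=n_{jk}\leqslant n_{jl}$, which contradicts the choice of $l$.

If $k<j$, use the join $\{j,l,i\}$ to choose nonzero $B\in V_{ji}$ and $C\in V_{li}$ with $\operatorname{tr}(C^\top MB)=0$ for every $(l,j)$ block $M$ of $V$. Take a nonzero $A_1\in V_{kl}$. Since $V_{ki}=V_{kj}B$, we have $A_1C=A_2B$ with $A_2\in V_{kj}$. By (V2), we may take $M=A_1^\top A_2$. This gives $A_1C=0$, a contradiction.

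Hence Step 1 applies to $l$.

*Step 3: $X'\in K$.* We may assume that $A\ne0$, so that $j\prec l\prec i$. This triple is not a fork, so $V_{ji}=AV_{li}$.

It suffices to show that $\langle X',Y_U\rangle\geqslant0$ for all $m$ and $U\in W_m$. Since $Y_{Uz}=Y_U$ for a unit $z\in V_{mm'}$, we may assume that $m$ is $\prec$-maximal. Thus $m\in I$.

If $U_j\ne0$, then $U_j\in AV_{lm}$. This is clear when $m=i$. Otherwise, $\{j,i,m\}$ is not a fork. Then $m<i$ would imply $m\prec i$, so $m>i$ and $V_{jm}=V_{ji}V_{im}\subset AV_{lm}$.

Let $\widetilde U$ be $U$ with $U_l$ replaced by $-A^\top U_j$. Whether or not $U_j=0$, we have $\widetilde U\in W_m$ and $X^1\widetilde U=0$. Therefore

$$\langle X',Y_U\rangle=\langle X',Y_{\widetilde U}\rangle=\langle X,Y_{\widetilde U}\rangle\geqslant0.\qquad\square$$

Convexity turns this exact relation into an estimate for pairs that are only nearly complementary. This is the step that makes our exponent independent of the rank.

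**Lemma 3.5.** *For every $b\in\mathcal B$ and every normalized pair $(X,Y)$,*

$$\langle b,X_{IJ}+Y_{IJ}\rangle^2\leqslant2\|b\|^2\langle X,Y\rangle.$$

*Proof.* For $S\in V_{II}$ and $Z\in V_{IJ}$, set

$$\varphi(S,Z)=\inf\{\langle R,E_J\rangle\mid R\in V_{JJ},\ S+Z+R\in K\},\qquad\psi(Z)=\varphi(E_I,Z).$$

The function $\varphi$ is nonnegative and sublinear. For $S$ near $E_I$, it is finite and the infimum is attained. Let $X(Z)=E_I+Z+R$ be optimal for $\psi(Z)$.

Choose a subgradient $(-Y'_{II},-Y'_{IJ})$ of $\varphi$ at $(E_I,Z)$, and set $Y'=Y'_{II}+Y'_{IJ}+E_J$. By sublinearity, $\varphi(S,Z')+\langle S,Y'_{II}\rangle+\langle Z',Y'_{IJ}\rangle$ is nonnegative and vanishes at $(S,Z')=(E_I,Z)$. Hence $Y'\in K^*$ and $(X(Z),Y')\in\Sigma$. Proposition 3.4 gives $\langle b,-Y'_{IJ}\rangle=\langle b,Z\rangle$.

Since $Z$ is arbitrary, the convex function $\sigma\mapsto\psi(Z+\sigma b)$ has the subgradient $\langle b,Z+\sigma b\rangle$ at every $\sigma$. Therefore

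$$\psi(Z+\sigma b)=\psi(Z)+\sigma\langle b,Z\rangle+\tfrac12\sigma^2\|b\|^2.$$

Take $Z=X_{IJ}$, so that $\psi(Z)\leqslant\langle X_{JJ},E_J\rangle$. For every real $\sigma$,

$$0\leqslant\langle X(Z+\sigma b),Y\rangle\leqslant\langle X,Y\rangle+\sigma\langle b,X_{IJ}+Y_{IJ}\rangle+\tfrac12\sigma^2\|b\|^2.$$

The discriminant of the right-hand side is therefore nonpositive. □

## §4. Regular normals to the complementarity set

By Lemma 2.3, the next theorem covers every complementary pair of every homogeneous cone. It extends the regular normal cone formulas of [4, 16], in which no pair is blocked.

**Theorem 4.1.** *Let $K$ be a realization, and let $I,J,L$ be a partition of its indices, with empty parts allowed. The following hold:*

*(i) $(\mu,\mu^*)\in\widehat N_{\mathcal M_K}(E_I,E_J)$ if and only if*

$$\mu_{II}=\mu_{IL}=0,\quad\mu^*_{JJ}=\mu^*_{JL}=0,\quad\mu_{LL}\in-K^*,\quad\mu^*_{LL}\in-K,\quad\mu_{IJ}=\mu^*_{IJ}\in\mathcal B.\tag{4.1}$$

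*(ii) Every such normal has order $5/4$.*

*(iii) If $L=\varnothing$, every such normal is proximal.*

*(iv) If $K$ has no join, or has no fork, every such normal has order $3/2$.*

*Proof.* Let $(\mu,\mu^*)$ be a regular normal. For $Z\in V_{II}+V_{IL}$ and $c$ large, the pair $(E_I+\sigma Z+c\sigma^2E_L,E_J)$ lies in $\mathcal M_K$ for small $|\sigma|$. Hence $\mu_{II}=\mu_{IL}=0$. The pairs $(E_I+\sigma Z,E_J)$ with $Z\in K\cap V_{LL}$ and $\sigma\geqslant0$ give $\mu_{LL}\in-K^*$. Duality gives the corresponding conditions on $\mu^*$.

For $(X,Y)\in\Sigma$ and real $\sigma$, scaling yields

$$(E_I+\sigma X_{IJ}+\sigma^2X_{JJ},\ E_J+\sigma Y_{IJ}+\sigma^2Y_{II})\in\mathcal M_K.$$

Thus $\langle\mu_{IJ},X_{IJ}\rangle+\langle\mu^*_{IJ},Y_{IJ}\rangle=0$ on $\Sigma$. By (3.1), $\mu_{IJ}=\mu^*_{IJ}$. By Proposition 3.4, this matrix lies in $\mathcal B$. So (4.1) is necessary.

Conversely, assume (4.1), and set $b=\mu_{IJ}$. Let $(X,Y)\in\mathcal M_K$ be at a small distance $\tau$ from $(E_I,E_J)$. Then

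$$\langle X,E_J\rangle+\langle E_I,Y\rangle=-\langle X-E_I,Y-E_J\rangle\leqslant\tau^2.\tag{4.2}$$

Both terms on the left are nonnegative. With (2.2), this gives

$$X_{JJ},\,Y_{II}=O(\tau^2),\qquad X_{JL},\,Y_{IL}=O(\tau^{3/2}).\tag{4.3}$$

Since $X_{LL}\in K$ and $Y_{LL}\in K^*$, it follows that

$$\langle\mu,X-E_I\rangle+\langle\mu^*,Y-E_J\rangle\leqslant\langle b,X_{IJ}+Y_{IJ}\rangle+O(\tau^{3/2}).\tag{4.4}$$

Let $X^0\in K$ and $Y^0\in K^*$ be the restrictions of $X$ and $Y$ to $I\cup J$. Scaling the indices of $I\cup J$ in $X$ by $\sigma$ shows that

$$\sigma^2\langle X^0,Y^0\rangle+\sigma\big(\langle X_{IL},Y_{IL}\rangle+\langle X_{JL},Y_{JL}\rangle\big)+\langle X_{LL},Y_{LL}\rangle\geqslant0,$$

with equality at $\sigma=1$. The derivative vanishes there. Since $X_{IL},Y_{JL}=O(\tau)$, (4.3) gives

$$2\langle X^0,Y^0\rangle=-\langle X_{IL},Y_{IL}\rangle-\langle X_{JL},Y_{JL}\rangle=O(\tau^{5/2}).\tag{4.5}$$

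We now normalize $(X^0,Y^0)$. Consider $T\mapsto\rho_TE_I$ for $T-\mathrm{Id}$ supported on $I\times I$, and $T\mapsto\rho_T^*E_J$ for $T-\mathrm{Id}$ supported on $J\times J$. At the identity, both maps have the derivative $Z\mapsto Z+Z^\top$, which is a bijection onto $V_{II}$ and $V_{JJ}$, respectively. The inverse function theorem gives $T_1,T_2=\mathrm{Id}+O(\tau)$ of these two forms with $\rho_{T_1}E_I=X_{II}$ and $\rho_{T_2}^*E_J=Y_{JJ}$.

For $T=T_1^{-1}T_2$, the map $\rho_T$ preserves each $V_{PQ}$ with $P,Q\in\{I,J,L\}$. Hence the pair $(\rho_TX^0,(\rho_T^*)^{-1}Y^0)$ is normalized. Its scalar product is $\langle X^0,Y^0\rangle$, and its $IJ$ parts differ from $X_{IJ}$ and $Y_{IJ}$ by $O(\tau^2)$. Lemma 3.5 and (4.5) yield

$$|\langle b,X_{IJ}+Y_{IJ}\rangle|\leqslant\|b\|\sqrt{2\langle X^0,Y^0\rangle}+O(\tau^2)=O(\tau^{5/4}).\tag{4.6}$$

Together with (4.4), this proves (i) and (ii).

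(iii): If $L=\varnothing$, the remainder in (4.4) is $O(\tau^2)$, and $\langle X^0,Y^0\rangle=0$ in (4.6).

(iv): By duality, assume that $K$ has no join. Then (3.2) applies to every unblocked pair $(i,j)$. Its right-hand side is $O(\tau^{3/2})$, and its left-hand side is $|X_{ij}+Y_{ij}|+O(\tau^2)$. The claim follows from (4.4). □

## §5. Relations between strong stationary points

We now show that the exponents in Theorem 4.1 cannot be improved.

**Theorem 5.1.** *Let $K$ be a homogeneous cone, and fix a realization of it. The following hold:*

*(i) Every regular normal to $\mathcal M_K$ has order $5/4$. At a strictly complementary pair, every regular normal is proximal.*

*(ii) If $K$ is symmetric, every regular normal is proximal.*

*(iii) If $K$ is not symmetric, then $\omega(K)\leqslant3/2$.*

*(iv) If $K$ has a fork and no join, or a join and no fork, then $\omega(K)=3/2$.*

*(v) If some triple is both a fork and a join, then $\omega(K)=5/4$.*

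*In particular, every homogeneous cone of rank three has $\omega(K)\in\{2,3/2,5/4\}$.*

*Proof.* (i): This follows from Lemma 2.3 and Theorem 4.1.

(ii): We use the argument of [4, 16]. The projection $\Pi$ onto $K$ is strongly semismooth [11]. Hence $\Pi(z+h)=\Pi(z)+\Pi'(z;h)+O(\|h\|^2)$ at every $z$; see [9]. Moreover, $\mathcal M_K=\{(\Pi(z),\Pi(z)-z)\mid z\in\mathcal Y\}$. For $(s,s^*),(X,Y)\in\mathcal M_K$, set $z=s-s^*$ and $h=X-Y-z$. Then

$$(X-s,Y-s^*)=(\Pi'(z;h),\Pi'(z;h)-h)+O(\|h\|^2).$$

The first term on the right is tangent to $\mathcal M_K$ at $(s,s^*)$. Its scalar product with any regular normal is therefore nonpositive.

(iii): By Lemma 2.5, $K$ has a fork or a join. We show that either one implies $\omega(K)\leqslant3/2$. By duality, assume that $k<l<m$ is a fork. Choose unit blocks $A\in V_{kl}$ and $B\in V_{km}$ with $A^\top B=0$. Take $I=\{m\}$ and $J=\{k\}$. For $\tau>0$, set

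$$X_\tau=E_m+\tau E_l+\tau^2E_k+\tau[B]+\tau^{3/2}[A],\qquad Y_\tau=E_k-\tau[B]+\tau^2E_m.$$

The Schur complement of the blocks $l$ and $m$ in $X_\tau$ is $\tau^2(\mathrm{Id}-AA^\top-BB^\top)\succeq0$. Also, $Y_\tau\in K^*$ by (2.2), and $\langle X_\tau,Y_\tau\rangle=0$. So this pair lies in $\mathcal M_K$, at distance $O(\tau)$ from $(E_m,E_k)$.

By Theorem 4.1(i), $([A],0)$ is a regular normal at $(E_m,E_k)$. Since $\langle[A],X_\tau-E_m\rangle=2\tau^{3/2}$, it has no order above $3/2$.

(iv): Combine this construction with Theorem 4.1(iv).

(v): Let $k<l<m$ be both a fork and a join. We first find unit blocks $A\in V_{kl}$, $B\in V_{km}$, and $C\in V_{lm}$ such that

$$A^\top B=0,\qquad B\perp V_{kl}C.\tag{5.1}$$

If $n_{kl}\leqslant n_{lm}$, choose $A$ and $B$ with $A^\top B=0$. The bilinear form $(A',C')\mapsto(B|A'C')$ has $A$ in its left kernel. Its rank is thus less than $n_{lm}$, and we take $C$ in its right kernel. If $n_{kl}>n_{lm}$, first choose $C$ and $B\perp V_{kl}C$, and then take $A$ in the left kernel.

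Keep $I$, $J$, and $X_\tau$ as in (iii). Set $\theta=\tau^{1/4}$, and define $U\in W_m$ by

$$(U_k,U_l,U_m)=(1+\theta^2)^{-1/2}\big(B+\theta AC,\ -\theta\tau^{1/2}C,\ -\tau\,\mathrm{Id}\big),$$

with all other blocks zero. Since $A^\top B=0$, direct multiplication gives $X_\tau U=0$. So $Y=Y_U$ satisfies $(X_\tau,Y)\in\mathcal M_K$. By (2.1) and (5.1),

$$Y_{kk}=1,\qquad Y_{kl}=-\frac{\theta^2\tau^{1/2}}{1+\theta^2}A,\qquad Y_{km}=-\frac{\tau}{1+\theta^2}(B+\theta AC),$$

and the remaining blocks are $O(\tau^{3/2})$. As $\theta^2\tau^{1/2}=\tau$, the pair is at distance $O(\tau)$ from $(E_m,E_k)$.

The pair $(m,k)$ is unblocked, because $I$ and $J$ are singletons. Hence $v=-([AC],[AC])$ is a regular normal at $(E_m,E_k)$. However,

$$\langle v,(X_\tau-E_m,Y-E_k)\rangle=\frac{2\tau^{5/4}}{1+\theta^2}.$$

So $v$ has no order above $5/4$, and (i) gives $\omega(K)=5/4$.

In rank three there is only one triple, so Lemma 2.5 and (ii), (iv), (v) cover all cases. □

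**Example 5.2.** Let $K$ be the seven-dimensional cone of positive semidefinite matrices of the form

$$\begin{pmatrix}a&0&u&v_1\\0&a&0&v_2\\u&0&b&w\\v_1&v_2&w&c\end{pmatrix}.$$

This is a realization with $(\nu_1,\nu_2,\nu_3)=(2,1,1)$, $n_{12}=n_{23}=1$, and $n_{13}=2$. Hence $\omega(K)=5/4$.

Setting $v_1=w=0$ gives the five-dimensional Vinberg cone. It has a fork and no join, so $\omega=3/2$ for this cone.

The cones of positive semidefinite matrices with a homogeneous chordal sparsity pattern [12] have realizations with all $\nu_k=1$. These have no fork, so $\omega=3/2$ for every such cone that is not symmetric.

**Corollary 5.3.** *Let $K$ be a homogeneous cone. The following hold:*

*(i) Proximal and regular S-stationarity are equivalent for all problems (CMPCC) over $K$ if and only if $K$ is symmetric.*

*(ii) They are equivalent at every feasible point $\bar x$ for which $(G(\bar x),H(\bar x))$ is strictly complementary.*

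*(iii) Suppose that $f$, $G$, and $H$ have locally Lipschitz derivatives and that $\bar x$ is regular S-stationary. Then there is $c>0$ such that*

$$f(x)\geqslant f(\bar x)-c\|x-\bar x\|^{5/4}$$

*for all feasible $x$ near $\bar x$. For the seven-dimensional cone of Example 5.2, no larger exponent is valid in general, even with linear data.*

*Proof.* The equivalences follow from Theorem 5.1(i)–(ii). For the inequality, let $v$ be a regular multiplier and set $\Phi=(G,H)$. Then

$$f(x)-f(\bar x)=-\langle v,\Phi(x)-\Phi(\bar x)\rangle+O(\|x-\bar x\|^2),$$

and $v$ has order $5/4$.

For the negative assertions, take $\mathcal X=V^2$, $\Phi=\mathrm{Id}$, $\bar x=(E_m,E_k)$, and $f=-\langle v,\cdot\rangle$. Here $v$ is the normal constructed in the proof of Theorem 5.1(iii) or (v). The only possible multiplier is $v$, and it has no order above $3/2$ or $5/4$, respectively. □

Our last example shows that homogeneity cannot be weakened to spectrahedrality. It uses a chain of constraints of the kind introduced by Sturm [10]; a related chain appears in [2].

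**Example 5.4.** For $n\geqslant1$, let $K_n\subset\mathbb R^{n+4}$ be the proper cone of points $(b,c,e,y_0,\dots,y_n)$ such that

$$\begin{pmatrix}y_0&b\\b&c\end{pmatrix}\succeq0,\qquad\begin{pmatrix}y_{p-1}&y_p\\y_p&e\end{pmatrix}\succeq0\quad(1\leqslant p\leqslant n).$$

Let $s$, $s^*$, and $\mu$ be the coordinate vectors of $c$, $y_0$, and $y_n$. Consider a pair in $\mathcal M_{K_n}$ at distance $\tau$ from $(s,s^*)$. Its first component satisfies $e\leqslant\tau$ and, as in (4.2), $y_0\leqslant\tau^2$. By induction, $|y_p|\leqslant\tau^{1+2^{-p}}$. Hence $(\mu,0)$ is a regular normal.

On the other hand, the point with $b=e=\tau$, $c=1$, and $y_p=\tau^{1+2^{-p}}$ lies in $K_n$. The functional $y_0-2\tau b+\tau^2c$ lies in $K_n^*$ and vanishes at this point. This pair is at distance $O(\tau)$ from $(s,s^*)$. Therefore $\omega(K_n)\leqslant1+2^{-n}$.

## §6. Conclusions and Comments

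Among homogeneous cones, the implication from proximal to regular S-stationarity in [8, Theorem 5.3(i)] can be reversed only for symmetric cones. What holds on every homogeneous cone is the proximal inequality with exponent $5/4$, and this exponent is optimal. Two questions are not settled here.

(i) From rank four on, a cone may have both forks and joins while no single triple is both. For such cones, we prove only $5/4\leqslant\omega(K)\leqslant3/2$. We do not know whether $\omega(K)=3/2$ always holds in this case.

(ii) Theorem 4.1 describes the regular normal cone at every pair. For nonsymmetric homogeneous cones, it gives the proximal normal cone only at strictly complementary pairs. A formula at the other pairs, and one for the limiting normal cone, remain to be found.
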